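\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\pv}{p.v.}
\newcommand{\T}{{\sf T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\G}{\mathbf{G}}
\renewcommand{\H}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
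\newcommand{\zo}{\mathbf{0}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bchi}{\boldsymbol{\chi}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\ii}{\imath}

\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\title{Hessian Eigenvectors under Unbounded Curvature:\\ Memorized Samples, a Mobility Edge, and Buried Spikes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the exponential loss, Poisson regression and phase retrieval, the limiting Hessian spectrum has unbounded support. There is then no edge beyond which a large outlier could appear, and spiked model theory does not describe the leading eigenvectors. We determine what the eigenvectors in this tail contain.

First, the tail has a \emph{mobility edge} at rank $n^{1/2+o(1)}$, where $n$ is the sample size. A typical training sample whose curvature ranks above this edge is itself asymptotically an eigenvector of the Hessian. A typical sample of rank $k$ below the edge is spread over a band of about $k^2/n$ eigenvectors. The theorem allows non-Gaussian, correlated features and parameters trained on the same data.

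Second, a signal spike buried in the tail can survive as an \emph{interior} eigenvector. For Gaussian single-index models we find the sharp threshold for survival and the exact law in the critical window. For untrimmed phase retrieval in dimension $p$, the threshold is $n=\frac12p\log p+2p\log\log p+O(p)$. Below it, as long as $n/p\to\infty$, no function of the Hessian correlates with the signal. Above it, one explicit eigenvector recovers the signal, although the top eigenvector fails until $n$ is twice as large.
\end{abstract}

\section{Introduction}

Consider the empirical risk $\frac1n\sum_i\ell(y_i,\w^\T\x_i)$ with features $\x_i\in\RR^p$. Its Hessian is
\begin{equation}\label{eq:H}
\H=\frac1n\sum_{i=1}^n g_i\,\x_i\x_i^\T,\qquad g_i=\ell''(y_i,\w^\T\x_i).
\end{equation}
We call $g_i$ the \emph{curvature} of sample $i$. Liao and Mahoney \cite{LM} computed the limiting spectrum of $\H$ for Gaussian features and a parameter $\w$ that does not depend on the data. For bounded curvature, they also described the isolated eigenvalues and their eigenvectors.

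They stressed that ordinary losses can have unbounded curvature, in which case the spectrum has an infinite tail. In the phase retrieval example they noted that the spike visible at finite size is eventually swallowed by this tail, which is why the data are usually trimmed. They named heavy-tailed structure as a main direction for further work.

This leaves two questions. What do the eigenvectors in the tail represent? And when a spike lies inside the tail, is its information lost?

\subsection{Our approach}

Both questions concern scales much finer than the limiting density. The following heuristic identifies these scales.

Suppose $n\asymp p$. A single sample with large curvature $t$ creates an eigenvalue near $t\|\x_i\|^2/n$, with eigenvector close to $\x_i$. Near rank $k$, consecutive curvatures differ by a relative amount of roughly $1/k$. Two normalized samples have inner product of order $p^{-1/2}$, and this is the relative strength of their interaction. The samples should therefore remain separate eigenvectors for $k\ll\sqrt p$ and mix for $k\gg\sqrt p$.

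A buried spike interacts with the samples whose eigenvalues lie near its own. It should survive whenever those eigenvalues are sparse enough, however many eigenvalues lie above it. Samples with large curvature have unusually large projections on the signal, so they interact more strongly with the spike than with one another. At the threshold for the spike they still form a Poisson process, and this makes the critical regime solvable.

We make both arguments rigorous by studying the resolvent at relative distance slightly larger than $p^{-1/2}$ from the real axis.

\subsection{Our main contributions}

\begin{enumerate}
\item We prove that the transition from individual samples to mixtures occurs at rank $n^{1/2+o(1)}$, and we find the size of the mixtures (Theorem~\ref{theo:edge}). The curvatures may depend on the whole data set. In particular, the theorem applies at the minimizer of the ridge-regularized exponential loss (Corollary~\ref{coro:trained}).
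\item For isotropic Gaussian single-index models we locate this transition up to a constant factor. We obtain Poisson eigenvalue statistics on one side and an explicit Cauchy profile on the other (Theorem~\ref{theo:sharp}).
\item We determine when a buried spike survives, compute the critical law, and show that the threshold is optimal among all estimators based on $\H$ (Theorem~\ref{theo:spike} and Corollary~\ref{coro:phase}).
\end{enumerate}
The last two results rest on
\begin{enumerate}[resume]
\item a local equivalent of the resolvent for weights of arbitrary size and sign, accurate enough to detect single eigenvalues (Theorem~\ref{theo:LE}).
\end{enumerate}

\subsection{Notation and organization of the paper}

\paragraph{Notations.}
Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\H$, with orthonormal eigenvectors $\uu_j$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The constants $c,C>0$ may change from line to line.

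An event has \emph{overwhelming probability} if it fails with probability $O(n^{-D})$ for every $D$. We write $X\prec Y$ if, for every $\varepsilon>0$, we have $|X|\le n^\varepsilon Y$ with overwhelming probability, uniformly in any indices. Limits of random quantities are in probability unless stated otherwise. The upper half-plane is $\CC_+$, and $\pv$ denotes a principal value.

\paragraph{Organization of the paper.}
Section~\ref{sec:background} reviews earlier work. Section~\ref{sec:main} states the theorems, and Section~\ref{sec:discuss} applies them to two models from \cite{LM}. The proofs are in the appendices.

\section{Background and Preliminaries}\label{sec:background}

\subsection{Related work}

\paragraph{Hessian eigenspectra.}
Since \cite{LM}, bulk laws and outliers have been studied for mixture and multi-index models \cite{BGHJ}, at local minima \cite{AMS,MBB}, and along gradient descent \cite{MW}. The informative eigenvectors in these works belong to eigenvalues outside the limiting support. We study eigenvectors inside it.

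\paragraph{Unbounded weights.}
The closest result for matrices of the form \eqref{eq:H} is due to Ding, Xie, Yu and Zhou \cite{DXYZ}. For weights independent of the features, they show that any fixed number of top eigenvalues follow the largest weights. Theorem~\ref{theo:edge} concerns eigenvectors, reaches every rank $n^\beta$ with $\beta<1$, and allows the weights to depend on the features and on training.

\paragraph{Spectral initialization.}
The top eigenvector of the untrimmed phase retrieval matrix is accurate when $n\ge Cp\log p$ \cite{CLS}. Trimming removes the logarithm \cite{CC}, and exact thresholds for bounded preprocessing were found in \cite{LL,MM}. Equation~\eqref{eq:res} below is a principal value version of the outlier equation in \cite{LL}. To our knowledge, recovery by an interior eigenvector and its threshold have not been studied.

\paragraph{Localization transitions.}
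The competition between spacing and interaction is known from the Rosenzweig--Porter model, a diagonal matrix plus a small independent Wigner matrix \cite{KKCA,SW,Ben,LSY}. Cipolloni, Erd\H{o}s and Henheik \cite{CEH} exhibit a mobility edge in a model of this type. A variant with an additive Wishart term is analyzed by physics methods in \cite{DCSTV}. These results rely on an independent additive perturbation, which \eqref{eq:H} does not have. The limit in our critical window is a single level coupled to a Poisson background. That object and its relatives appear in \cite{KGA,ASW}.

\paragraph{Methods.}
Our proof of Theorem~\ref{theo:LE} is a discrete version of the martingale argument along characteristics in \cite{SW}. We use spectral averaging \cite{SimW} to compute the critical law. For trained parameters we use the leave-one-out approximation of \cite{EK}.

\subsection{Spectral measure of a vector}

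For $\x\ne\zo$, define
\[
\sigma_\x=\sum_j\frac{(\uu_j^\T\x)^2}{\|\x\|^2}\,\delta_{\lambda_j},\qquad
\ov(\x)=\max_j\frac{(\uu_j^\T\x)^2}{\|\x\|^2}.
\]
Thus $\ov(\x)\to1$ means that the direction of $\x$ is asymptotically an eigenvector. For $\theta\in(0,1)$, let $P_\theta(\x)$ be the smallest size of an index set $J$ with $\sum_{j\in J}(\uu_j^\T\x)^2\ge\theta\|\x\|^2$. Let $N_\theta(\x)\ge P_\theta(\x)$ be the same minimum over sets of consecutive indices.

\subsection{Rank-one updates}

Let $\B$ be real symmetric, $z\in\CC_+$, $\Q=(\B-z)^{-1}$ and $F=\bxi^\T\Q\bxi$. For $a\in\RR$, the resolvent $\Q_a=(\B+a\bxi\bxi^\T-z)^{-1}$ satisfies
\begin{equation}\label{eq:SM}
\bxi^\T\Q_a\bxi=\frac{F}{1+aF},\qquad
\tr\Q_a-\tr\Q=-\frac{a\,\bxi^\T\Q^2\bxi}{1+aF},\qquad
|\tr\Q_a-\tr\Q|\le\frac1{\Im z}.
\end{equation}
By interlacing, a rank-one update changes the number of eigenvalues in any interval by at most one. The same is true of adding one row and column.

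\section{Main Results}\label{sec:main}

\subsection{The mobility edge}

\begin{Assumption}[Features]\label{ass:feat}
The pairs $(\x_i,y_i)$ are i.i.d., and $p/n$ converges to a limit in $(0,\infty)$. For a constant $K$, the eigenvalues of $\C=\EE[\x_i\x_i^\T]$ lie in $[1/K,K]$, and for every symmetric $\A$ and $u>0$,
\[
\PP\big(|\x_i^\T\A\x_i-\tr\C\A|>u\big)\le2\exp\Big(-\frac1K\min\Big\{\frac{u^2}{\|\A\|_F^2},\frac u{\|\A\|}\Big\}\Big).
\]
\end{Assumption}

This Hanson--Wright inequality holds for Gaussian features with bounded mean and covariance. It holds more generally for features with bounded mean and the convex concentration property \cite{Ada}.

Let $\FF_i$ be the $\sigma$-field generated by all samples other than the $i$th.

\begin{Assumption}[Stability]\label{ass:stab}
For each $i$ there are $\FF_i$-measurable numbers $g_j^{(i)}$, $j\ne i$, and a random variable $\tilde g_i$ such that
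\[
\max_{j\ne i}|g_j-g_j^{(i)}|+|g_i-\tilde g_i|\prec n^{-1/2}.
\]
\end{Assumption}

\begin{Assumption}[Unbounded curvature]\label{ass:tail}
The negative parts of the $g_i$ are tight, uniformly in $i$ and $n$. There is $t_0\ge1$ such that, almost surely, $\Lambda_i(t)=-\log\PP(\tilde g_i>t\mid\FF_i)$ is $C^1$ on $[t_0,\infty)$ and
\[
\Lambda_i(t_0)\le K,\qquad 1/K\le t\Lambda_i'(t)\le K\Lambda_i(t)\quad(t\ge t_0).
\]
\end{Assumption}

When $\w$ is fixed, Assumption~\ref{ass:stab} holds with $g_j^{(i)}=g_j$ and $\tilde g_i=g_i$. Assumption~\ref{ass:tail} covers Pareto, log-normal, chi-square and Gaussian tails.

\begin{Theorem}[Mobility edge]\label{theo:edge}
Let Assumptions~\ref{ass:feat}--\ref{ass:tail} hold, and fix $\beta,\theta\in(0,1)$. Choose $I$ uniformly among the $\lfloor n^\beta\rfloor$ samples of largest curvature.
\begin{enumerate}[label=(\roman*)]
\item If $\beta<1/2$, then $\ov(\x_I)\to1$. The aligned eigenvector is among the leading $n^{\beta+o(1)}$ eigenvectors.
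\item If $\beta>1/2$, then $\ov(\x_I)\to0$, and
\[
N_\theta(\x_I)=n^{2\beta-1+o(1)},\qquad P_\theta(\x_I)\ge n^{\beta-1/2-o(1)}.
\]
When $\w$ is fixed, also $P_\theta(\x_I)=n^{2\beta-1+o(1)}$.
\end{enumerate}
\end{Theorem}

\begin{Remark}[What a Hessian reveals]
By (i), diagonalizing $\H$ produces a list that contains the directions of $n^{1/2-o(1)}$ training samples, each with vanishing angular error. By (ii), the exponent $1/2$ in (i) cannot be increased. It is the same for all losses, tails and feature laws allowed by the assumptions.
\end{Remark}

For Gaussian single-index models we can remove the $n^{o(1)}$ uncertainty in the position of the edge.

\begin{Assumption}[Single-index model]\label{ass:single}
The pairs $(\x_i,g_i)$ are i.i.d.\ with $\x_i\sim\NN(\zo,\I_p)$. For a unit vector $\e$ and $s_i=\e^\T\x_i$, the pair $(s_i,g_i)$ is independent of $\x_i-s_i\e$. It is distributed as a pair $(s,g)$ whose law does not depend on $n$, and all moments of $g$ are finite.

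There are constants $t_0,K$ and positive $C^2$ functions $f,v$ on $[t_0,\infty)$ such that $g$ has density $f$ there, $s^2=v(g)$ whenever $g\ge t_0$, $v(t)\to\infty$, and
\[
v+\frac{|f'|+|f''|}f+\frac{|v'|+|v''|}v\le t^K\qquad(t\ge t_0).
\]
\end{Assumption}

Set $d=p-1$ and $\alpha=n/d$. To a curvature level $t$ we attach a position in the spectrum, a spacing and an interaction parameter:
\begin{equation}\label{eq:params}
\lambda(t)=\frac t\alpha+\pv\EE\Big[\frac{tg}{t-g}\Big],\qquad
\Delta(t)=\frac1{\alpha nf(t)},\qquad
\tau(t)=\frac{(ntf(t))^2}d .
\end{equation}

\begin{Theorem}[Sharp location]\label{theo:sharp}
Let Assumption~\ref{ass:single} hold, with $\alpha$ converging to a limit in $(0,\infty)$. Let $t=t_n\to\infty$ with $ntf(t)\ge1$, and write $\tau=\tau(t)$.
\begin{enumerate}[label=(\roman*)]
\item If $\tau\to0$, then $\ov(\x_1)\to1$ conditionally on $g_1=t$.
\item If $p^{-1/3}\ll\tau\ll1$, then $\sum_j\delta_{(\lambda_j-\lambda(t))/\Delta(t)}$ converges in law to a Poisson process of unit intensity.
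\item If $\tau\to\infty$, then conditionally on $g_1=t$, the image of $\sigma_{\x_1}$ under $\lambda\mapsto(\lambda-\lambda(t))/(\pi\tau\Delta(t))$ converges weakly to the standard Cauchy law. In particular, $\ov(\x_1)\to0$.
\end{enumerate}
\end{Theorem}

\subsection{Buried spikes}

Under Assumption~\ref{ass:single} we have $\EE\H=\EE[g]\,\I_p+\kappa_1\e\e^\T$, where $\kappa_j=\EE[g^j(s^2-1)]$. If $\kappa_1>0$, the population spike points into the tail. The curvature level that resonates with it solves
\begin{equation}\label{eq:res}
\alpha\,\pv\EE\Big[\frac{g(s^2-1)}{t-g}\Big]=1 .
\end{equation}
By Lemma~\ref{lem:avg} below, as $\alpha\to\infty$ this equation has a solution $t\to\infty$, and every such solution satisfies
\begin{equation}\label{eq:texp}
t=\kappa_1\alpha+\kappa_2/\kappa_1+O(1/\alpha).
\end{equation}

\begin{Theorem}[Buried spikes]\label{theo:spike}
Let Assumption~\ref{ass:single} hold with $\kappa_1>0$, and let $\alpha\to\infty$ with $\alpha=p^{o(1)}$. Let $t\to\infty$ solve \eqref{eq:res}, and put $\tau_*=v(t)\tau(t)$.
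\begin{enumerate}[label=(\roman*)]
\item If $\tau_*\to0$, the eigenvector $\uu$ whose eigenvalue is closest to $\lambda(t)$ satisfies $(\uu^\T\e)^2\to1$.
\item If $\tau_*\to\tau_0\in(0,\infty)$, then $\ov(\e)$ converges in law. For $q\in(\frac12,1)$ and $Z\sim\NN(0,1)$,
\begin{equation}\label{eq:critical}
\PP\big(\ov(\e)>q\big)\to\EE\Big[\Big(1+\frac{2\pi\tau_0}{Z^2}\Big)\mathbf 1\Big\{Z^2>\frac{2\pi\tau_0\,q}{1-q}\Big\}\Big].
\end{equation}
\item If $\tau_*\to\infty$, the image of $\sigma_\e$ under $\lambda\mapsto(\lambda-\lambda(t))/(\pi\tau_*\Delta(t))$ converges weakly to the standard Cauchy law, and $\ov(\e)\to0$. If moreover $\e$ is uniform on the sphere, every unit vector $\hat\e$ computed from $\H$ satisfies $\EE(\hat\e^\T\e)^2\to0$.
\end{enumerate}
\end{Theorem}

\begin{Remark}[Comparison with the usual spike transition]
For an ordinary spike, the eigenvector becomes informative when the eigenvalue leaves the bulk, and the limiting overlap is deterministic. Here the eigenvalue is inside the tail on both sides of the transition. The limiting overlap passes from $0$ to $1$ and is random in between. The number $\lambda(t)$ does not depend on $\e$, so (i) defines an estimator.
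\end{Remark}

\subsection{Technical tool: a local equivalent}

Let $\bxi_1,\dots,\bxi_n$ be i.i.d.\ $\NN(\zo,\I_d/d)$, and let $a_i,s_i$ be arbitrary deterministic real numbers. Put $\bchi_i=(s_i/\sqrt d,\bxi_i)\in\RR^{d+1}$ and
\[
\M=\sum_ia_i\bxi_i\bxi_i^\T,\qquad \A=\sum_ia_i\bchi_i\bchi_i^\T,\qquad Y(z)=\frac1{[(\A-z)^{-1}]_{11}} .
\]
For $\omega\in\CC_+$, define
\[
r_i=\frac{a_i\omega}{\omega-a_i},\qquad z(\omega)=\omega+\frac1d\sum_ir_i,\qquad
U=\frac1d\sum_i\frac{a_i^2}{|\omega-a_i|^2},\qquad V=\frac1d\sum_i\frac{s_i^2a_i^2}{|\omega-a_i|^2}.
\]

\begin{Theorem}[Local equivalent]\label{theo:LE}
There are absolute constants $u_0\in(0,\frac12]$ and $C$ with the following property. Suppose $|\omega-1|\le\frac12$, $\eta=\Im\omega\ge Cd^{-1/2}$ and $U\le u_0$, and let $z=z(\omega)$. Then there is an event $\Omega$ with $\PP(\Omega^c)\le C/(d\eta^2)$ such that
\begin{align}
\EE\,\mathbf 1_\Omega\Big|\tr(\M-z)^{-1}+\frac d\omega\Big|&\le\frac{C\sqrt U}\eta,\label{eq:LEa}\\
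\EE\,\mathbf 1_\Omega\Big|Y(z)+z-\frac1d\sum_is_i^2r_i\Big|&\le\frac{CV}{\sqrt d}.\label{eq:LEb}
\end{align}
\end{Theorem}

An eigenvalue near $z$ contributes about $1/\eta$ to the trace. Hence \eqref{eq:LEa} resolves individual eigenvalues when $U\to0$.

\section{Examples and Discussion}\label{sec:discuss}

\subsection{Memorized samples: the exponential loss before and after training}

\begin{Corollary}[Exponential loss]\label{coro:trained}
Let $p/n$ converge to a limit in $(0,\infty)$. Let $\x_i\sim\NN(\bmu,\bSigma)$ and $\PP(y_i=\pm1\mid\x_i)=(1+e^{\mp\w_*^\T\x_i})^{-1}$, with $\|\bmu\|$, $\|\w_*\|$, $\|\bSigma\|$ and $\|\bSigma^{-1}\|$ bounded. Fix $\gamma>0$ and set
\[
L(\w)=\frac1n\sum_ie^{-y_i\w^\T\x_i}+\frac\gamma2\|\w\|^2 .
\]
Theorem~\ref{theo:edge} applies to $\nabla^2L(\w)$ at any deterministic $\w$ with $\|\w\|\asymp1$. It also applies at the minimizer $\hat\w$ of $L$.
\end{Corollary}

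The proof shows that training changes the tail of the curvature from log-normal to Gaussian. Even so, the exponent of the mobility edge is unchanged.

Theorem~\ref{theo:sharp} gives the logarithmic corrections at fixed $\w$. Let $k=n\PP(g>t)$ be the expected rank of level $t$. For the exponential loss with standard Gaussian features and $\w_*=\zo$, the curvature is log-normal, and $\tau(t)=1$ at
\[
k\sim\|\w\|\sqrt{p/\log p}.
\]
For phase retrieval at $\w=\w_*$, the curvature is a multiple of a chi-square variable, and $\tau(t)=1$ at $k\sim2\sqrt p/\log p$.

\subsection{Buried spikes: phase retrieval without trimming}

Let $\x_i\sim\NN(\zo,\I_p)$ and $y_i=(\w_*^\T\x_i)^2$, with $\|\w_*\|=1$. For the loss $(y-h^2)^2/4$, the Hessians at $\w=\zo$ and at $\w=\w_*$ are both multiples of
\[
\H=\frac1n\sum_iy_i\x_i\x_i^\T .
\]
This is also the initialization matrix of \cite{CLS}.

\begin{Corollary}[Phase retrieval]\label{coro:phase}
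Let $n/p\to\infty$ with $n=p^{1+o(1)}$, and write
\[
n=p\big(\tfrac12\log p+2\log\log p+x_p\big).
\]
\begin{enumerate}[label=(\roman*)]
\item If $x_p\to+\infty$, the eigenvector with eigenvalue closest to $\lambda(t)$ has squared overlap with $\w_*$ tending to one.
\item If $x_p\to x\in\RR$, then \eqref{eq:critical} holds with $\e=\w_*$ and $2\pi\tau_0=\frac14e^{-2x-6}$.
\item If $x_p\to-\infty$ and $\w_*$ is uniform on the sphere, every estimator based on $\H$ is asymptotically orthogonal to $\w_*$.
\item If $n\sim b\,p\log p$ with $\frac12<b<1$, then (i) applies, but $\uu_1^\T\w_*\to0$.
\end{enumerate}
\end{Corollary}

When the individual measurements are available, trimming needs only $n=O(p)$ and remains preferable. Corollary~\ref{coro:phase} describes what the Hessian itself retains.

\section{Conclusions}

The unbounded tail of the Hessian spectrum has a definite structure. Down to rank about $\sqrt n$, typical samples appear as eigenvectors, and further down they mix. This persists after training for the exponential loss. A spike inside the tail survives when the nearby eigenvalues are sparse on the scale of its interaction with them, and otherwise cannot be recovered from the Hessian.

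Several questions remain open. We have not proved Wigner--Dyson statistics in the mixed phase or found the law of a sample's overlap when $\tau\asymp1$. At trained parameters our bounds on $P_\theta$ do not match, although those on $N_\theta$ do. Theorems~\ref{theo:sharp} and~\ref{theo:spike} are proved only for isotropic Gaussian features and fixed $\w$.

\appendix

\section{Proofs}

We begin with Theorem~\ref{theo:LE}, which is used for Theorems~\ref{theo:sharp} and~\ref{theo:spike}. The proof of Theorem~\ref{theo:edge} is independent of it.

\subsection{Proof of Theorem~\ref{theo:LE}}

The idea is to add the samples one at a time, moving the spectral parameter so that the trace of the resolvent is nearly a martingale.

Put $m=-1/\omega$, so that $r_i=a_i/(1+a_im)$ and $\Im r_i=-\eta a_i^2/|\omega-a_i|^2$. Then
\begin{equation}\label{eq:rbounds}
|r_i|\le\frac1{\Im m}\le\frac C\eta,\qquad\sum_i|r_i|^2\le CdU,\qquad\Im z(\omega)=(1-U)\eta .
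\end{equation}
Throughout, $d\eta^2$, and hence $d$, is larger than a suitable absolute constant. Call the resolvent $\Q=(\B-z)^{-1}$ of a $d\times d$ real symmetric matrix \emph{regular} if $\eta/2\le\Im z\le\eta$ and $|\tr\Q-dm|\le2\sqrt d$.

\begin{Lemma}\label{lem:reg}
Let $\Q$ be deterministic and regular, $\bxi\sim\NN(\zo,\I_d/d)$ and $a\in\RR$. Put $F=\bxi^\T\Q\bxi$, $R=a/(1+aF)$ and $r=a/(1+am)$. For each fixed $q$ and large $d$,
\[
\|\Q\|_F^2\le Cd,\qquad\|F-m\|_q\le C_qd^{-1/2},\qquad\|R\|_q\le C_q|r| .
\]
\end{Lemma}

\begin{proof}
The first bound follows from $\|\Q\|_F^2=\Im\tr\Q/\Im z$. The second follows from the Gaussian estimate $\|F-\tr\Q/d\|_q\le C_q\|\Q\|_F/d$.

The singular values of $\Q$ have mean at least $|\tr\Q|/d\ge1/2$ and mean square at most $C$. By the Paley--Zygmund inequality, at least $cd$ of them exceed $1/4$. Thus $\Im F=\Im z\,\|\Q\bxi\|^2$ is at least $c\eta/d$ times a chi-square variable with at least $cd$ degrees of freedom. It follows that $\|1/\Im F\|_q\le C_q/\eta$. Finally,
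\begin{equation}\label{eq:Rr}
R-r=-rR(F-m),\qquad|R|\le1/\Im F,
\end{equation}
so $|R|\le|r|(1+|F-m|/\Im F)$. H\"older's inequality gives the third bound.
\end{proof}

\paragraph{The trace.}
Set
\[
\M_j=\sum_{i\le j}a_i\bxi_i\bxi_i^\T,\qquad z_j=\omega+\frac1d\sum_{i\le j}r_i,\qquad D_j=\tr(\M_j-z_j)^{-1}-dm .
\]
Then $D_0=0$ and $\eta/2\le\Im z_j\le\eta$. Stop the process at the first $j$ with $|D_j|>\sqrt d$. Let $\Omega$ be the event that there is no such $j\le n$.

Consider a step $j$ with $|D_{j-1}|\le\sqrt d$, and condition on $\bxi_1,\dots,\bxi_{j-1}$. Write $r=r_j$, $\Q_\circ=(\M_{j-1}-z_{j-1})^{-1}$ and $\Q=(\M_{j-1}-z_j)^{-1}$. We have $\Q-\Q_\circ=(r/d)\Q\Q_\circ$, and $|r|\,\|\Q\|/d\le C/(d\eta^2)$ is small. Since $\Q_\circ$ is regular, this gives $\|\Q\|_F^2\le Cd$ and
\[
\tr\Q-\tr\Q_\circ=\frac rd\tr\Q^2+O\Big(\frac{|r|^2}{d\eta}\Big),\qquad|\tr\Q-dm|\le|D_{j-1}|+\frac C\eta .
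\]
In particular, $\Q$ is regular.

Let $F=\bxi_j^\T\Q\bxi_j$, $F'=\bxi_j^\T\Q^2\bxi_j$ and $R=a_j/(1+a_jF)$. Since $\EE F'=\tr\Q^2/d$, \eqref{eq:SM} gives
\[
D_j-D_{j-1}=-r(F'-\EE F')-(R-r)F'+O\Big(\frac{|r|^2}{d\eta}\Big).
\]
The last term does not depend on $\bxi_j$. We have $|\EE F'|\le C$ and $\|F'-\EE F'\|_q\le C_q/(\sqrt d\,\eta)$. Therefore
\[
|\EE(F-m)F'|\le|\EE F-m|\,|\EE F'|+\|F-\EE F\|_2\|F'-\EE F'\|_2\le\frac Cd\Big(|D_{j-1}|+\frac1\eta\Big).
\]
Iterating \eqref{eq:Rr} gives $R-r=-r^2(F-m)+r^2R(F-m)^2$. Using Lemma~\ref{lem:reg} and $|r|\le C/\eta$, we obtain
\[
|\EE(D_j-D_{j-1})|\le\frac{C|r_j|^2}d\Big(|D_{j-1}|+\frac1\eta\Big),\qquad
\operatorname{Var}(D_j-D_{j-1})\le\frac{C|r_j|^2}{d\eta^2}.
\]

Let $D^*$ be the maximum modulus of the stopped process. By \eqref{eq:rbounds}, its total drift is at most $CU(D^*+1/\eta)$. By Doob's inequality, the maximum of its martingale part has $L^2$ norm at most $C\sqrt U/\eta$. For small $u_0$ we can absorb the term $CUD^*$, which gives $\|D^*\|_2\le C\sqrt U/\eta$. This proves \eqref{eq:LEa} and the bound on $\PP(\Omega^c)$.

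\paragraph{The signal direction.}
Now let $\Q=(\M-z)^{-1}$, $\D=\diag(a_i)$ and $\boldsymbol\Xi=[\bxi_1,\dots,\bxi_n]$. The Schur complement formula reads
\[
Y(z)=-z+\frac1d\sum_{i,j}s_is_jR_{ij},\qquad(R_{ij})=\D-\D\boldsymbol\Xi^\T\Q\boldsymbol\Xi\D .
\]
Let $\Q_{-i}$ and $\Q_{-ij}$ be the resolvents with the indicated samples removed. For $i\ne j$, the Sherman--Morrison formula gives
\[
R_{ii}=\frac{a_i}{1+a_i\bxi_i^\T\Q_{-i}\bxi_i},\qquad
R_{ij}=-R_{ii}\cdot\frac{a_j}{1+a_j\bxi_j^\T\Q_{-ij}\bxi_j}\cdot\bxi_i^\T\Q_{-ij}\bxi_j .
\]
On the event $\mathcal G=\{|D_n|\le\sqrt d\}\supset\Omega$, all $\Q_{-i}$ and $\Q_{-ij}$ are regular by \eqref{eq:SM}. In each factor, bound $\mathbf 1_{\mathcal G}$ by the indicator that the resolvent in that factor is regular. Lemma~\ref{lem:reg}, \eqref{eq:Rr} and H\"older's inequality yield
\[
\|\mathbf 1_{\mathcal G}(R_{ii}-r_i)\|_1\le C|r_i|^2d^{-1/2},\qquad\|\mathbf 1_{\mathcal G}R_{ij}\|_2\le C|r_i||r_j|d^{-1/2}.
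\]
Replacing $\bxi_i$ by $-\bxi_i$ preserves the law and the event $\mathcal G$. It changes the sign of exactly the off-diagonal entries of $(R_{ij})$ in row and column $i$. Hence the variables $\mathbf 1_{\mathcal G}R_{ij}$, $i<j$, are orthogonal in $L^2$. On $\mathcal G$, the diagonal and off-diagonal errors thus both have $L^1$ norm at most $Cd^{-3/2}\sum_is_i^2|r_i|^2\le CV/\sqrt d$. This proves \eqref{eq:LEb}. \qed

\subsection{Proof of Theorem~\ref{theo:edge}}

Put $\bxi_i=\x_i/\sqrt{\tr\C}$. After multiplying by a deterministic constant, we may assume $\H=\sum_ig_i\bxi_i\bxi_i^\T$. Assumption~\ref{ass:feat} gives $\|\bxi_i\|^2-1\prec n^{-1/2}$.

\begin{Lemma}\label{lem:rip}
With overwhelming probability, $\|\sum_i\bxi_i\bxi_i^\T\|\le C$. With probability tending to one, simultaneously for all index sets $S$,
\[
\Big\|\sum_{i\in S}\bxi_i\bxi_i^\T\Big\|\le1+o(1)+C\sqrt{|S|\log n/n}.
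\]
\end{Lemma}

\begin{proof}
Assumption~\ref{ass:feat} with $\A$ of rank one shows that the linear functionals of $\x_i$ are uniformly sub-Gaussian. The first claim follows by the standard net argument.

For the second, we bound the off-diagonal part of the Gram matrix. Given a unit vector $(c_i)_{i\in S}$, let $\bb_T=\sum_{i\in T}c_i\bxi_i$. Then $\sum_{i\ne j}c_ic_j\bxi_i^\T\bxi_j$ is four times the average of $\bb_T^\T\bb_{S\setminus T}$ over $T\subset S$. Condition on $\bb_T$ with $\|\bb_T\|\le C$. The product has mean $O(\sqrt{|S|/n})$ and, after centering, sub-Gaussian norm $O(n^{-1/2})$. Now take a union bound over $S$, $T$ and a $1/4$-net of coefficient vectors. There are at most $(18n)^{|S|}$ choices for each size $|S|$.
\end{proof}

The matrix $\B_i=\sum_{j\ne i}g_j^{(i)}\bxi_j\bxi_j^\T$ is independent of $\bxi_i$. By Assumption~\ref{ass:stab} and Lemma~\ref{lem:rip},
\begin{equation}\label{eq:pert}
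\|\H-\B_i-g_i\bxi_i\bxi_i^\T\|\prec n^{-1/2}.
\end{equation}
The left side is zero when $\w$ is fixed. Let $k=\lfloor n^\beta\rfloor$, let $S$ index the $k$ largest curvatures, and let $g_{(k)}$ be the $k$th largest. For any events $E_i$ we have $\PP(E_I)\le k^{-1}\sum_i\PP(E_i)$.

\paragraph{Step 1: counting large eigenvalues.}
Let $\delta=n^{-1/3}$, and define the $\FF_i$-measurable quantities
\[
t_i=\max\big\{t_0,\ (k\text{th largest of the }g_j^{(i)})-\delta\big\},\qquad q_i=e^{-\Lambda_i(t_i)}.
\]
With overwhelming probability, $\tilde g_i>t_i+2\delta$ implies $i\in S$. Hence $\sum_i\EE e^{-\Lambda_i(t_i+2\delta)}\le k+1$. Assumption~\ref{ass:tail} gives $\Lambda_i(ut)\le u^K\Lambda_i(t)$ for $u\ge1$ and $t\ge t_0$. By Jensen's inequality,
\begin{equation}\label{eq:sumq}
\sum_i\EE q_i\le n\Big(\frac{k+1}n\Big)^{(1+2\delta)^{-K}}\le2k .
\end{equation}

With overwhelming probability, $t_i\le\max\{t_0,g_{(k)}\}$ for all $i$. If $g_{(k)}$ is bounded, all $q_i$ are bounded below. So \eqref{eq:sumq} and Markov's inequality force $g_{(k)}\to\infty$.

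For $\vartheta\in(0,1)$ we have $\Lambda_i(\vartheta t_i)\ge\vartheta^K\Lambda_i(t_i)-K$, including when $\vartheta t_i<t_0$. Jensen's inequality then gives
\[
\EE\#\{i:\tilde g_i>\vartheta t_i\}\le Cn(2k/n)^{\vartheta^K}.
\]
These arguments also apply with $k+1$ in place of $k$. Write $t=g_{(k+1)}$. We conclude that $t\to\infty$ and that, for each fixed $\vartheta\in(0,1)$,
\[
\#\{i:g_i>\vartheta t\}\le n^{1-(1-\beta)\vartheta^K+o(1)}.
\]

For $0<\varepsilon<\vartheta'<1$,
\[
\H\preceq\sum_{g_i>\vartheta't}g_i\bxi_i\bxi_i^\T+\vartheta't\sum_{g_i>\varepsilon t}\bxi_i\bxi_i^\T+\varepsilon t\sum_i\bxi_i\bxi_i^\T .
\]
By Lemma~\ref{lem:rip}, the last two terms have total norm at most $(\vartheta'+C\varepsilon+o(1))t$. The rank of the first is bounded by the preceding count. On the negative side, tightness gives $\#\{i:g_i<-\varepsilon t\}=o_\PP(n)$. Hence, for each fixed $\vartheta\in(0,1)$,
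\begin{equation}\label{eq:counts}
\#\{j:\lambda_j>\vartheta t\}\le n^{1-(1-\beta)\vartheta^K+o(1)},\qquad\#\{j:\lambda_j<-\vartheta t\}=o_\PP(n).
\end{equation}
By \eqref{eq:pert} and interlacing, the same bounds hold for $\B_I$. Also, with probability tending to one, $|t_I-t|\le2\delta$ and $\tilde g_I>t_I$.

\paragraph{Step 2: the spectral measure of a sample is narrow.}
Fix a small $\kappa>0$ and a large $L$. Choose $\vartheta<1$ with $1-(1-\beta)\vartheta^K<\beta+\kappa/2$. Let $(\mu_j,\vv_j)$ be the eigenpairs of $\B_i/t_i$. Let $\mathcal A_i\in\FF_i$ be the event that
\[
\#\{j:\mu_j>\vartheta\}\le n^{\beta+\kappa}\quad\text{and}\quad\#\{j:|\mu_j|>\varepsilon_n\}\le\varepsilon_np .
\]
If $\varepsilon_n\to0$ slowly enough, \eqref{eq:counts} gives $\PP(\mathcal A_I)\to1$. On $\mathcal A_i$, the function
\[
h(z)=\frac1{\tr\C}\sum_{\mu_j\le\vartheta}\frac{\vv_j^\T\C\vv_j}{\mu_j-z}
\]
equals $-1/z+o(1)$ locally uniformly in $\Re z>\vartheta$, and likewise for its derivatives. So for $a\in[1,L]$ there is a real $\lambda_a=a+o(1)$ with $h(\lambda_a)=-1/a$, and $\partial_a\lambda_a=1+o(1)$.

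Put $a_i=\tilde g_i/t_i$. The lower bound on $t\Lambda_i'(t)$ and \eqref{eq:sumq} give $\PP(a_I>L)\le2L^{-1/K}$. We work on the event $a_I\in[1,L]$ and let $L\to\infty$ at the end. Given $\FF_i$, the density of $a_i$ on $[1,L]$ is at most
\[
K\sup_{u\ge\Lambda_i(t_i)}ue^{-u}\le Kq_i\big(1+\log(1/q_i)\big).
\]
By concavity and \eqref{eq:sumq}, the expectations of these bounds sum to at most $Ck\log n$.

Set $r=n^{3\kappa}\max\{n^{\beta-1},n^{-1/2}\}$, which tends to zero for small $\kappa$. On $\mathcal A_i$,
\[
\int_1^L\sum_{\mu_j>\vartheta}\frac{da}{|\mu_j-\lambda_a-\ii r|}\le Cn^{\beta+\kappa}\log n .
\]
Take $i=I$, $a=a_I$ and $z=\lambda_a+\ii r$. By Markov's inequality and the density bound, outside an additional event of probability $O(n^{-\kappa}\log^2n)$,
\begin{equation}\label{eq:nonres}
\sum_{\mu_j>\vartheta}\frac1{|\mu_j-z|}\le n^{\beta+2\kappa}.
\end{equation}

Let $F(z)=\sum_j(\vv_j^\T\bxi_i)^2/(\mu_j-z)$. By Assumption~\ref{ass:feat} and a net in $z$, the part with $\mu_j\le\vartheta$ differs from $h(z)$ by $\prec n^{-1/2}$. This holds uniformly in $i$ and locally uniformly in $\Re z>\vartheta$, so it applies at our random $z$. Since $(\vv_j^\T\bxi_i)^2\prec1/n$, \eqref{eq:nonres} bounds the remaining part by $n^{\beta-1+2\kappa+o(1)}$. Both errors are $o(r)$, and so is $g_I/t_I-a$. Therefore
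\[
F(z)=-\frac1a+o(1),\qquad1+\frac{g_I}{t_I}F(z)=a\big(h(z)-h(\lambda_a)\big)+o(r)=\frac{\ii r}a+o(r).
\]
The error in \eqref{eq:pert} changes the resolvent at $z$ by $o(1/r)$ in norm. So \eqref{eq:SM} gives
\[
r\,\Im\big[\bxi_I^\T(\H/t_I-z)^{-1}\bxi_I\big]\to1 .
\]
Up to the factor $\|\bxi_I\|^2\to1$, the left side is the integral of $r^2/((u-\lambda_a)^2+r^2)$ against the spectral measure of $\x_I$ for $\H/t_I$. That measure therefore puts mass $1-o(1)$ on $[\lambda_a-r,\lambda_a+r]$.

By \eqref{eq:nonres}, at most $3rn^{\beta+2\kappa}$ of the $\mu_j$ lie within $2r$ of $\lambda_a$. By \eqref{eq:pert} and interlacing, $[\lambda_a-r,\lambda_a+r]$ contains at most $1+3rn^{\beta+2\kappa}$ eigenvalues of $\H/t_I$.

If $\beta<1/2$ and $\kappa$ is small, this number is less than two. Together with \eqref{eq:counts}, this proves (i). If $\beta>1/2$, we obtain $N_\theta(\x_I)\le4n^{2\beta-1+5\kappa}$.

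\paragraph{Step 3: the spectral measure of a sample is spread out.}
Let $\beta>1/2$. Set $\eta=n^{2\kappa-1/2}$ in general, and $\eta=n^{2\kappa-\beta}$ when $\w$ is fixed. In both cases the error in \eqref{eq:pert} is $o(\eta)$. Let $\sigma$ be the spectral measure of $\x_I$ for $\H/t$. By Step~2, it is asymptotically carried by $[1/2,2L]$.

Cover this interval by disjoint cells of length $\eta$. Call a cell \emph{rich} if it contains at least $m_0=\eta n^{\beta-\kappa}\ge n^\kappa$ eigenvalues of $\H/t$. The other cells contain at most $Cn^{\beta-\kappa}$ eigenvalues in total. By Lemma~\ref{lem:rip}, $\sum_{i\in S}(\uu_j^\T\bxi_i)^2\le2$ for every $j$. Averaging over $I\in S$ shows that the cells which are not rich have $\sigma$-mass $o_\PP(1)$.

Let $J$ be a rich cell with center $E$, and let $z=E+\ii\eta$. Then $\B_I/t$ has at least $m_0-1$ consecutive eigenvalues within $\eta$ of $E$. Assumption~\ref{ass:feat} and a union bound show that, with overwhelming probability, for every $i$ and every block of $m'\ge n^\kappa-1$ consecutive eigenvectors of $\B_i$, the projection of $\bxi_i$ on that block has squared norm at least $cm'/n$. Hence $F=\bxi_I^\T(\B_I/t-z)^{-1}\bxi_I$ satisfies $\Im F\ge cm_0/(n\eta)$. With $a=g_I/t\ge1$,
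\[
\Im\frac F{1+aF}=\frac{\Im F}{|1+aF|^2}\le\frac1{\Im F}\le Cn^{1-\beta+\kappa}.
\]
For any resolvent $\Q$ at $z$ we have $\Im\bxi^\T\Q\bxi=\eta\|\Q\bxi\|^2$. A perturbation of norm $o(\eta)$ changes $\|\Q\bxi\|$ by a factor $1+o(1)$. The bound thus passes to $\H/t$, and
\[
\sigma(J)\le C\eta n^{1-\beta+\kappa}\qquad\text{for every rich cell }J.
\]

A set of eigenvectors carrying mass $\theta$ must therefore meet at least $cn^{\beta-1-\kappa}/\eta$ rich cells. This number is $cn^{\beta-1/2-3\kappa}$ in general and $cn^{2\beta-1-3\kappa}$ for fixed $\w$. If the set is consecutive, it contains every eigenvalue of all but two of these cells. It then has at least $cn^{2\beta-1-2\kappa}$ elements. Since $\kappa$ and $\theta$ are arbitrary, (ii) follows. \qed

\subsection{Proof of Theorem~\ref{theo:sharp}}\label{app:sharp}

We first develop estimates that also serve for Theorem~\ref{theo:spike}. In both theorems,
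\[
t\to\infty,\qquad t=d^{o(1)},\qquad c\le\alpha\le Ct .
\]
Call a quantity \emph{negligible} if it is $O(t^{-q})$ for every $q$. The bound on $f'/f$ gives $f(t)\le Ct^K\PP(g\ge t)$, so $f(t)$ is negligible. This is why $ntf(t)\ge1$ implies $t=d^{o(1)}$. Every negative power of $d$ is negligible as well.

Take $\e$ as the first coordinate vector, $a_i=g_i/t$ and $\bchi_i=\x_i/\sqrt d$. The matrix $\A$ of Theorem~\ref{theo:LE} is then $\alpha\H/t$. Put
\[
E_0=\frac{\alpha\lambda(t)}t,\qquad\rho=ntf(t),\qquad\Gamma=\frac{\pi\rho}d,\qquad v=v(t).
\]
In the units of $\A$, the spacing $\Delta(t)$ becomes $1/\rho$, and $\pi\tau\Delta(t)$ becomes the negligible quantity $\Gamma$.

\begin{Lemma}\label{lem:avg}
Let $a=g/t$, $j\in\{0,1,2\}$ and $\psi_j(\omega)=\alpha\EE[s^{2j}a\omega/(\omega-a)]$. If $\omega\in\CC_+$ and $\omega-1$ is negligible, then
\begin{align}
\alpha\EE\frac{s^{2j}a^2}{|\omega-a|^2}&=o(1)+(1+o(1))\frac{v^j\Gamma}{\Im\omega},\label{eq:avg1}\\
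\psi_j(\omega)&=\alpha\pv\EE\frac{s^{2j}g}{t-g}-\ii v^j\Gamma+o(|\omega-1|).\label{eq:avg2}
\end{align}
The principal value is continuous in $t$ and equals $\EE[s^{2j}g]/t+\EE[s^{2j}g^2]/t^2+O(t^{-3})$.
\end{Lemma}

\begin{proof}
Let $l=t^{-K-2}$. For each fixed $q\ge2$,
\begin{equation}\label{eq:outer}
\alpha\EE\big[s^{2j}a^2|a-1|^{-q};\,|a-1|>l\big]=o(1).
\end{equation}
Indeed, the region $|a|\le1/2$ contributes $O(\alpha/t^2)$. The rest is negligible because $g$ has all moments.

On $|u-1|\le l$, the measure $\alpha\EE[s^{2j}a^2;a\in du]$ has density $\phi(u)=\alpha tf(tu)v(tu)^ju^2$. It satisfies $\phi(1)=v^j\Gamma/\pi$ and $\phi(u)=(1+O(1/t))\phi(1)$, and $\phi,\phi',\phi''$ are negligible. Integrating $\phi(u)/|\omega-u|^2$ gives \eqref{eq:avg1}.

Next, $\psi_j'(\omega)=-\alpha\EE[s^{2j}a^2/(\omega-a)^2]$. Let $|\omega-1|\le l/2$. Over $|u-1|\le l$, the integral of $(\omega-u)^{-2}$ is $O(1/l)$, and the integral of $(u-\Re\omega)(\omega-u)^{-2}$ is $O(1)$. A Taylor expansion of $\phi$ at $\Re\omega$ shows that this region contributes negligibly. With \eqref{eq:outer}, we get $\psi_j'=o(1)$ uniformly on this half-disc. The Plemelj formula for $\psi_j(1+\ii0)$ now gives \eqref{eq:avg2}.

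For the last claim, the same splitting shows that $|g|>t/2$ contributes negligibly. On $|g|\le t/2$, expand $1/(t-g)$. Continuity follows from the smoothness of $f$ and $v$.
\end{proof}

The last claim of the lemma and the intermediate value theorem give \eqref{eq:texp}.

\paragraph{Applying the local equivalent.}
Let $\eta_0\gg d^{-1/2}$ be a negligible scale with $\Gamma/\eta_0\to\gamma_0\in\{0,1\}$. Fix $\zeta\in\CC_+$, with $\Im\zeta>8/u_0$ if $\gamma_0=1$. Put
\[
z=E_0+\eta_0\zeta,\qquad\omega_0=1+\eta_0(\zeta+\ii\gamma_0).
\]
The quantities $z(\omega_0)-\omega_0$ and $U(\omega_0)$ are sums of i.i.d.\ terms. Their variances are at most $C\EE U(\omega_0)/d$ and $C\EE U(\omega_0)/(d\eta_0^2)$, respectively. By Lemma~\ref{lem:avg},
\[
z(\omega_0)=z+o_\PP(\eta_0),\qquad U(\omega_0)=\frac{\gamma_0}{\Im\zeta+\gamma_0}+o_\PP(1).
\]
On the disc $|\omega-\omega_0|\le\Im\omega_0/2$ we have $|z'(\omega)-1|\le U(\omega)\le4U(\omega_0)$. By the contraction principle, with probability tending to one there is $\omega=\omega_0+o_\PP(\eta_0)$ with $z(\omega)=z$ and $U(\omega)\le u_0$.

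This $\omega$ depends only on the weights, so Theorem~\ref{theo:LE} applies conditionally on $(s_i,g_i)_{i\le n}$. On the same disc, the derivative of $\frac1d\sum_is_i^2r_i(\omega)$ is at most $V(\omega)\le4V(\omega_0)$ in modulus. By \eqref{eq:avg1}, $V(\omega_0)=O_\PP(1+v\Gamma/\eta_0)$. We obtain
\begin{equation}\label{eq:Y}
Y(z)=-z+\psi_1(\omega_0)+\eta_0W_n+o_\PP(\eta_0+v\Gamma),
\end{equation}
where
\begin{equation}\label{eq:W}
W_n=\frac1{d\eta_0}\sum_i\big(s_i^2r_i(\omega_0)-\EE s_i^2r_i(\omega_0)\big),\qquad
\EE|W_n|^2\le o(1)+C\,\frac v{d\eta_0^2}\cdot\frac{v\Gamma}{\eta_0}.
\end{equation}
When $\alpha$ is bounded, $E_0\to1$ and $\psi_1(\omega_0)\to0$. In that case
\begin{equation}\label{eq:Yfar}
Y(z)=-1+o_\PP(1).
\end{equation}

\begin{Lemma}\label{lem:poisson}
Suppose $d^{-1/2}\ll\eta_0\ll d^{-1/3}$ and $\rho\eta_0\to\varrho\in\{0,1\}$. Let $\Pi_n$ be the point process of the numbers $\pi_i=(a_i-1)/\eta_0$. Let $\mathsf N_n$ be the point process of the eigenvalues of $(\M-E_0)/\eta_0$. Then $(\Pi_n,\mathsf N_n)$ converges in law to $(\Pi,\Pi)$, where $\Pi$ is Poisson with intensity $\varrho$. If $\alpha$ is bounded, the same holds with $\A$ in place of $\M$.
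\end{Lemma}

\begin{proof}
The convergence of $\Pi_n$ is the Poisson limit theorem. Here $\gamma_0=0$, so $U(\omega)=o_\PP(1)$. Take imaginary parts in \eqref{eq:LEa} and use \eqref{eq:rbounds}. Since $d\eta_0^3\to0$,
\begin{equation}\label{eq:N}
\int\frac{\mathsf N_n(du)}{|u-\zeta|^2}=\frac{d\eta_0^2}{|\omega|^2(1-U(\omega))}+o_\PP(1)=\frac{d\eta_0^2}{1-U(\omega)}+o_\PP(1).
\end{equation}
Subtract the instances $\zeta_1=x+\ii y$ and $\zeta_2=x+2\ii y$, and put
\[
k_y(u)=\frac1{u^2+y^2}-\frac1{u^2+4y^2}=\frac{3y^2}{(u^2+y^2)(u^2+4y^2)}.
\]
For some $\tilde\zeta_1=\zeta_1+o_\PP(1)$ and $\tilde\zeta_2=\zeta_2+o_\PP(1)$, this gives
\[
\int k_y(u-x)\,\mathsf N_n(du)=(1+o_\PP(1))\sum_ia_i^2\Big(\frac1{|\pi_i-\tilde\zeta_1|^2}-\frac1{|\pi_i-\tilde\zeta_2|^2}\Big)+o_\PP(1).
\]
For large $L$, the terms with $|\pi_i|>L$ are bounded by $Ca_i^2|\pi_i|^{-3}$. By \eqref{eq:outer} and the estimate on $\phi$, these bounds have expected sum at most $C/L^2+o(1)$. So the left side converges in law to $\int k_y(u-x)\Pi(du)$, jointly with $\Pi_n$ and for all rational $x$ and $y>0$.

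Pass to an almost sure realization. The measures $\mathsf N_n(du)/(1+u^4)$ have bounded mass. Any subsequential vague limit $\mathsf N$ of $\mathsf N_n$ satisfies
\[
\int k_y(u-x)\mathsf N(du)+c_\infty y^2=\int k_y(u-x)\Pi(du),
\]
where $c_\infty\ge0$ accounts for mass escaping to infinity. This extends to all $x$ and $y>0$ by continuity. As $y\to0$, the kernel $\frac2\pi yk_y$ is an approximate identity. Hence $\mathsf N=\Pi$.

For the last claim, let $\bb$ be the off-diagonal column of $\A$ and $\Q=(\M-z)^{-1}$. The Schur complement formula gives
\begin{equation}\label{eq:Yprime}
\tr(\A-z)^{-1}-\tr\Q=-\frac{Y'(z)}{Y(z)},\qquad|Y'(z)|\le1+\|\Q\bb\|^2=\frac{|\Im Y(z)|}{\Im z}.
\end{equation}
By \eqref{eq:Yfar}, the two traces differ by $o_\PP(1/\eta_0)$. So \eqref{eq:N} also holds for $\A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:sharp}]
Part (ii) is Lemma~\ref{lem:poisson} with $\eta_0=1/\rho$.

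For (i) and (iii), condition on $g_1=t$, so that $a_1=1$ and $s_1^2=v$. Form $\A$ and $\M$ from the other $n-1$ samples. This changes the means above by $O(1/n)$ and affects none of the estimates. Block inversion gives
\[
F:=\bchi_1^\T(\A-z)^{-1}\bchi_1=\bxi_1^\T\Q\bxi_1+\frac{(s_1/\sqrt d-\bb^\T\Q\bxi_1)^2}{Y(z)}.
\]
By Theorem~\ref{theo:LE} and Lemma~\ref{lem:reg}, the first term is $-1/\omega+O_\PP(d^{-1/2})$. By \eqref{eq:Yfar} and \eqref{eq:Yprime}, the second is $O_\PP(v/d+1/(d\eta_0))=o_\PP(\eta_0)$. Hence
\[
\eta_0\,\bchi_1^\T(\A+\bchi_1\bchi_1^\T-z)^{-1}\bchi_1=\frac{\eta_0}{1+1/F}\to-\frac1{\zeta+\ii\gamma_0}.
\]
Also $\|\bchi_1\|\to1$. Convergence of Stieltjes transforms on an open subset of $\CC_+$ to that of a probability measure implies weak convergence. So the spectral measure of $\x_1$, centered at $E_0$ and scaled by $\eta_0$, tends to $\delta_0$ if $\gamma_0=0$ and to the standard Cauchy law if $\gamma_0=1$.

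If $\tau\to\infty$, take $\eta_0=\Gamma=\pi\sqrt{\tau/d}$. This proves (iii).

If $\tau\to0$, take $d^{-1/2}\ll\eta_0\ll\min\{1/\rho,d^{-1/3}\}$. By Lemma~\ref{lem:poisson} with $\varrho=0$, the matrix $\A$ has no eigenvalue within $\eta_0$ of $E_0$, with probability tending to one. Then $\A+\bchi_1\bchi_1^\T$ has at most one such eigenvalue, and it carries mass $1-o_\PP(1)$. This proves (i).
\end{proof}

\subsection{Proof of Theorem~\ref{theo:spike}}

We keep the notation of Appendix~\ref{app:sharp}, so that $\tau_*=v\rho^2/d$. Equation~\eqref{eq:res} says exactly that $\alpha\pv\EE[s^2g/(t-g)]=E_0$. In each case below we choose $\eta_0$ with $v\Gamma=O(\eta_0)$, so that $\gamma_0=0$. Then \eqref{eq:avg2} and \eqref{eq:Y} give
\begin{equation}\label{eq:Yres}
\frac{Y(E_0+\eta_0\zeta)}{\eta_0}=-\zeta-\ii\frac{v\Gamma}{\eta_0}+W_n+o_\PP(1),\qquad
\frac{v\Gamma}{\eta_0}=\pi\rho\eta_0\cdot\frac v{d\eta_0^2}.
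\end{equation}
The reciprocal of the left side of the first identity is the Stieltjes transform of $\sigma_n$, the spectral measure of $\e$ for $(\A-E_0)/\eta_0$.

\paragraph{Part (i).}
Since $\tau_*\to0$, we can choose $\sqrt{v/d}\ll\eta_0\ll\min\{1/\rho,d^{-1/3}\}$. By \eqref{eq:W} and \eqref{eq:Yres}, $Y/\eta_0\to-\zeta$, so $\sigma_n\to\delta_0$. By Lemma~\ref{lem:poisson} and interlacing, $\A$ has at most one eigenvalue within $\eta_0$ of $E_0$, with probability tending to one. That eigenvalue is the closest to $E_0$ and carries mass $1-o_\PP(1)$.

\paragraph{Part (ii).}
Take $\eta_0=1/\rho\asymp\sqrt{v/d}$. Since $v\to\infty$ and $v=d^{o(1)}$, Lemma~\ref{lem:poisson} applies with $\varrho=1$. We have $v/(d\eta_0^2)\to\tau_0$ and $v\Gamma/\eta_0\to\pi\tau_0$.

A sample with $|\pi_i|\le L$ contributes $(\tau_0+o(1))/(\zeta-\pi_i)$ to the uncentered sum in \eqref{eq:W}. As in the proof of \eqref{eq:avg1}, the remaining samples contribute variance at most $C/L+o(1)$. Since $\int_{-L}^L(\zeta-u)^{-1}du\to-\ii\pi$, the centering cancels the term $-\ii\pi\tau_0$ in \eqref{eq:Yres}. Thus
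\[
\frac{Y(E_0+\eta_0\zeta)}{\eta_0}\to\tau_0S(\zeta)-\zeta,\qquad S(\zeta)=\lim_{L\to\infty}\sum_{u\in\Pi,\,|u|\le L}\frac1{\zeta-u}.
\]
The convergence is in law, jointly with $(\Pi_n,\mathsf N_n)$ and for countably many $\zeta$.

The symmetric sum defining $S$ converges almost surely, by martingale convergence, to a meromorphic function with poles at $\Pi$. Since $S(\ii y)\to-\ii\pi$ in probability as $y\to\infty$, the function $1/(\tau_0S(\zeta)-\zeta)$ is the Stieltjes transform of a probability measure $\sigma^0$. On each gap of $\Pi$, the function $x-\tau_0S(x)$ increases from $-\infty$ to $\infty$. So $\sigma^0$ consists of one atom in each gap, located at the zero of this function. An atom at $x$ has mass
\[
w(x)=\frac1{1+\tau_0T(x)},\qquad T(x)=\sum_{u\in\Pi}\frac1{(x-u)^2}.
\]

On an almost sure realization, $\sigma_n\to\sigma^0$ weakly and $\mathsf N_n\to\Pi$ vaguely. A small interval around an atom of $\sigma^0$ eventually contains no point of $\mathsf N_n$. By interlacing it contains at most one eigenvalue of $(\A-E_0)/\eta_0$, whose mass must converge to that of the atom. Finitely many atoms carry all but an arbitrarily small part of $\sigma^0$. Hence $\ov(\e)$ converges in law to the largest atom mass of $\sigma^0$.

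To compute its law, let $\sigma^b$ have Stieltjes transform $1/(b+\tau_0S(\zeta)-\zeta)$ for $b\in\RR$. Its atoms solve $b=x-\tau_0S(x)$ and have mass $w(x)$. The change of variables $db=dx/w(x)$ on each gap shows that $\int\sigma^b\,db$ is Lebesgue measure. By stationarity, $(\Pi,\sigma^b)$ has the law of $(\Pi,\sigma^0)$ translated by $b$. For measurable $\varphi\ge0$ it follows that
\[
\EE\int\varphi(w(x))\,\sigma^0(dx)=\int db\;\EE\int_{[0,1]}\varphi(w(x))\,\sigma^b(dx)=\EE\,\varphi(w(0)).
\]
Take $\varphi(w)=w^{-1}\mathbf 1\{w>q\}$. For $q>1/2$ at most one atom exceeds $q$, so the left side is the probability that the largest atom does. Finally,
\[
\EE e^{-yT(0)}=\exp\Big(-\int_\RR(1-e^{-y/u^2})\,du\Big)=e^{-2\sqrt{\pi y}},
\]
which is the Laplace transform of $2\pi/Z^2$. This gives the right side of \eqref{eq:critical}. It is continuous in $q$, so \eqref{eq:critical} follows.

\paragraph{Part (iii).}
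Take $\eta_0=v\Gamma$. Then $v/(d\eta_0^2)=1/(\pi^2\tau_*)\to0$, so $W_n\to0$ and $Y/\eta_0\to-\zeta-\ii$. Thus $\sigma_n$ tends to the Cauchy law, and $\ov(\e)\to0$.

Now let $\e$ be uniform on the sphere. Put $\mathbf c=(\uu_j^\T\e)_j$ and $\boldsymbol\Lambda=\diag(\lambda_j)$. By rotation invariance, $(\e,\H)$ has the law of $(\mathbf O\mathbf c,\mathbf O\boldsymbol\Lambda\mathbf O^\T)$, where $\mathbf O$ is an independent Haar orthogonal matrix. Multiplying the columns of $\mathbf O$ by independent random signs preserves this law and leaves $\mathbf O\boldsymbol\Lambda\mathbf O^\T$ unchanged. Averaging over the signs gives
\[
\EE(\hat\e^\T\e)^2=\EE\sum_j(\mathbf O^\T\hat\e)_j^2\,c_j^2\le\EE\ov(\e)\to0 .
\]
This completes the proof. \qed

\section{Detailed derivations for specific models}

\subsection{Derivation of Corollary~\ref{coro:trained}}

The ridge term shifts the spectrum and leaves the eigenvectors unchanged. Assumption~\ref{ass:feat} holds. We verify Assumptions~\ref{ass:stab} and~\ref{ass:tail}. Write $\bar\x_i=y_i\x_i$, and let $\Phi(X,\delta)$ be the solution $g>0$ of $\log g+\delta g=X$, for $\delta\ge0$. Then $\Phi\le e^X$ and $|\partial_\delta\Phi|\le\Phi^2$.

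\paragraph{Tails.}
Let $\w$ be deterministic with $\|\w\|\asymp1$, let $\delta\in[0,C]$, and put $X=-\w^\T\bar\x_i$ and $\varsigma^2=\w^\T\bSigma\w$. Given $\w^\T\x_i=h$, the variable $\w_*^\T\x_i$ is Gaussian with bounded variance and with mean affine in $h$ with bounded coefficients. The logarithm of the logistic function is $1$-Lipschitz. So $\log\PP(y_i=\pm1\mid\w^\T\x_i=h)$ is uniformly Lipschitz in $h$ and bounded at $h=0$.

The log-density of $X$ is therefore $-x^2/(2\varsigma^2)+R(x)$, with $|R(0)|+|R'|\le C$. For $x$ above a large constant, its hazard rate is $\asymp x$, and $-\log\PP(X>x)\asymp x^2$. Put $x=\log t+\delta t$. For large $t$, the function $\Lambda(t)=-\log\PP(\Phi(X,\delta)>t)$ satisfies
\[
\Lambda(t)\asymp x^2,\qquad t\Lambda'(t)\asymp x(1+\delta t)\le x^2 .
\]
Thus $\Phi(X,\delta)$ satisfies Assumption~\ref{ass:tail} with uniform constants. The case $\delta=0$ proves the corollary for fixed $\w$.

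\paragraph{Stability at the minimizer.}
Let $\hat\w_T$ minimize $L$ with the samples in $T$ removed, keeping the factor $1/n$. Comparison with $\w=\zo$ gives $\|\hat\w_T\|^2\le2/\gamma$. Removing a sample cannot decrease its loss at the minimizer. For $j\notin T$, independence then gives
\[
e^{-\bar\x_j^\T\hat\w_T}\le e^{-\bar\x_j^\T\hat\w_{T\cup\{j\}}}\prec1 .
\]
Write $\hat\w_i=\hat\w_{\{i\}}$, and define
\[
g_j^{(i)}=e^{-\bar\x_j^\T\hat\w_i},\qquad
\G_i=\Big(\gamma\I_p+\frac1n\sum_{j\ne i}g_j^{(i)}\x_j\x_j^\T\Big)^{-1},\qquad
\delta_i=\frac1n\tr\C\G_i .
\]
These are $\FF_i$-measurable, and $\|\G_i\|\le1/\gamma$. Hence $\hat\delta=\x_i^\T\G_i\x_i/n$ satisfies $\hat\delta-\delta_i\prec n^{-1/2}$. Put
\[
X_i=-\bar\x_i^\T\hat\w_i,\qquad\hat g=\Phi(X_i,\hat\delta)\prec1,\qquad\tilde\w=\hat\w_i+\frac{\hat g}n\G_i\bar\x_i .
\]
Then $e^{-\bar\x_i^\T\tilde\w}=\hat g$, and $\epsilon_j=\bar\x_j^\T(\tilde\w-\hat\w_i)\prec n^{-1/2}$ for $j\ne i$. The stationarity of $\hat\w_i$ gives the exact identity
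\[
\nabla L(\tilde\w)=-\frac1n\sum_{j\ne i}g_j^{(i)}\big(e^{-\epsilon_j}-1+\epsilon_j\big)\bar\x_j .
\]
The coefficients in the sum are $\prec1/n$, and the data matrix has norm $O(\sqrt n)$. So $\|\nabla L(\tilde\w)\|\prec1/n$, and strong convexity gives $\|\hat\w-\tilde\w\|\prec1/n$. In particular, $\bar\x_j^\T(\hat\w-\tilde\w)\prec n^{-1/2}$ for all $j$. This proves Assumption~\ref{ass:stab} with $\tilde g_i=\Phi(X_i,\delta_i)$.

\paragraph{The minimizer stays away from zero.}
Comparison with $\w=\zo$ also gives $\frac1n\sum_{j\ne i}g_j^{(i)}\le1$. So $\tr\G_i^{-1}\le Cp$ with overwhelming probability. Since $\tr\G_i\ge p^2/\tr\G_i^{-1}$, we get $\delta_i\ge c$.

The formula for $\tilde\w$ shows that $\|\hat\w\|^2-\|\hat\w_i\|^2\prec1/n$. These variables are bounded, and $\hat\w_i$ does not depend on sample $i$. Burkholder's inequality for the Doob martingale of $\|\hat\w\|^2$ therefore gives
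\[
\|\hat\w\|^2-\EE\|\hat\w\|^2\prec n^{-1/2}.
\]

Suppose $\EE\|\hat\w\|^2\to0$ along a subsequence. Then $X_1\to0$ by independence. Also $\bar\x_1^\T\hat\w\to0$, by exchangeability and the bound $\frac1n\sum_j(\x_j^\T\hat\w)^2\le C\|\hat\w\|^2$. Hence $\hat g\to1$ for $i=1$. The equation $\log\hat g+\hat\delta\hat g=X_1$ then forces $\delta_1\to0$, a contradiction.

So $\|\hat\w_i\|\ge c$ with overwhelming probability. On the exceptional $\FF_i$-measurable event, redefine $\tilde g_i$ using a fixed unit vector in place of $\hat\w_i$. This preserves Assumption~\ref{ass:stab}. The tail computation above, applied conditionally on $\FF_i$, gives Assumption~\ref{ass:tail}. Since $\delta_i\ge c$ with overwhelming probability, it also gives the Gaussian tail $\Lambda_i(t)\asymp t^2$ mentioned in Section~\ref{sec:discuss}. \qed

\subsection{Derivation of Corollary~\ref{coro:phase}}

Here $g=s^2$, so Assumption~\ref{ass:single} holds with $v(t)=t$ and $f(t)=e^{-t/2}/\sqrt{2\pi t}$. We have $\kappa_1=2$ and $\kappa_2=12$, so \eqref{eq:texp} gives $t=2\alpha+6+O(1/\alpha)$. Hence
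\[
\tau_*=\frac{t\,(ntf(t))^2}d=(1+o(1))\,\frac2\pi\,\alpha^4\,p\,e^{-2\alpha-6}.
\]
If $\alpha=\frac12\log p+2\log\log p+x+o(1)$, this tends to $e^{-2x-6}/(8\pi)$. The function $\alpha^4e^{-2\alpha}$ is decreasing for $\alpha>2$. So $\tau_*\to0$ when $x_p\to+\infty$, and $\tau_*\to\infty$ when $x_p\to-\infty$. Parts (i)--(iii) follow from Theorem~\ref{theo:spike}.

For (iv), note that $\lambda(t)\to3$. Let $i$ maximize $y_i$, so that $y_i=(2+o_\PP(1))\log n$. Let $\vv$ be the normalized component of $\x_i$ orthogonal to $\w_*$. Given $\vv$ and all the $y_j$, the variables $\vv^\T\x_j$, $j\ne i$, are independent standard Gaussians. Therefore
\[
\lambda_1\ge\vv^\T\H\vv=\frac2b+1+o_\PP(1),
\]
and $2/b+1>3$. With probability tending to one, the top eigenvector is thus orthogonal to the eigenvector in (i). It follows that $\uu_1^\T\w_*\to0$. \qed

\end{document}
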